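# Sharp worst-case rates for a nonmonotone line search trust-region algorithm under the Polyak–Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Amini, Shiker and Kimiaei proposed a trust-region algorithm for $n$ nonlinear equations $F(x)=0$ in which the line search and the radius both use the largest of the last $N+1$ residuals. Its global and quadratic convergence are stated under the inequality $\|J^TF\|\ge M_0\|F\|$ on a compact convex set containing the initial level set. This inequality permits nonisolated zeros. We determine what it guarantees when the Jacobian $J$ is Lipschitz continuous and the subproblems are solved exactly. If $N=0$ or $n\le2$, the residuals tend to zero linearly. If $N\ge1$ and $n\ge3$, they need not tend to zero, and the worst-case number of iterations needed to reach $\|F\|<\epsilon$ is $\Theta(N\epsilon^{-2})$. Exponents arbitrarily close to 2 occur for fixed polynomial systems and open sets of starting points. If the residuals do tend to zero and $M_0\ge1$, the iterates converge with R-factor at most the radius contraction parameter. This factor is attained for every $N\ge1$, under a condition that the published parameter values satisfy.

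**Keywords** Nonlinear equations · Trust-region · Nonmonotone technique · Polyak–Łojasiewicz inequality · Lower bounds

**Mathematics Subject Classification** 90C30 · 65H10 · 90C60

## 1 Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ be continuously differentiable, with Jacobian $J$. A trust-region method for $F(x)=0$ works with the merit function $f=\frac12\|F\|^2$, whose gradient is $g=J^TF$. At the iterate $x_k$ it obtains a trial step $d_k$ from

$$\min\ \tfrac12\|F_k+J_kd\|^2\quad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{1}$$

Zhang and Wang (2003) and Fan and Pan (2010) tied the radius $\Delta_k$ to the current residual. This gives fast local convergence under an error bound, even at nonisolated zeros. The algorithm LSTR of Amini et al. (2016) uses the largest of the last $N+1$ residuals instead. When a trial step fails, it backtracks with the nonmonotone rule of Grippo et al. (1986).

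The two theorems of Amini et al. assert that $\|F_k\|\to0$ and that a convergent sequence of iterates converges quadratically. Their regularity assumption is

$$\|J(x)^TF(x)\|\ge M_0\|F(x)\|. \tag{2}$$

They call (2) uniform nonsingularity, but it is weaker than that. It is the Polyak–Łojasiewicz inequality for $f$, and it allows a manifold of zeros. We ask how much can be proved from (2).

Earlier results suggest a linear rate. Inequality (2) gives one for gradient descent (Polyak 1963). Dai (2002) proved one for the nonmonotone line search on uniformly convex functions. Qian and Pan (2023) analysed nonmonotone methods under the Kurdyka–Łojasiewicz property. The much weaker bound $O(\epsilon^{-2})$ of Cartis et al. (2015) concerns small gradients of general nonconvex functions. These analyses all control the length of the step, through the gradient or through the required decrease.

The closest work is that of Rebjock and Boumal (2023a). They observed that Newton steps and exact trust-region steps can be long near nonisolated minimizers, which obstructs the usual local analysis. Their trust-region method is monotone, so it cannot lose a small function value once it has found one. We show that a nonmonotone method can do so infinitely often, and we find the exact cost.

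Assume that $J$ is Lipschitz continuous and (2) holds on a compact convex set containing the initial level set, and that (1) is solved exactly. We prove the following.

- The residuals tend to zero R-linearly if $N=0$, if $n\le2$, or if all zeros are nonsingular. In every case $\sum_k\min_{j\le k}\|F_j\|^2=O(N+1)$ (Theorem 1).
- For $N\ge1$ and $n\ge3$ this summability bound is optimal. The worst-case number of iterations needed to reach $\|F_k\|<\epsilon$ is $\Theta(N\epsilon^{-2})$ (Theorem 3).
- For each integer $p\ge1$ there are a polynomial system in three variables and an open set of starting points for which, whenever $N\ge1$, the residuals do not tend to zero and the iteration count has order $\epsilon^{-2+1/p}$ (Theorem 4).
- If the residuals tend to zero and $M_0\ge1$, then $\|x_k-x_*\|=O(\eta_1^k)$, where $\eta_1$ is the radius contraction parameter (Theorem 2). For $N\ge1$, $n\ge3$ and a range of parameters containing the published ones, the factor $\eta_1$ cannot be reduced, however large $M_0$ is (Theorem 5).

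Thus neither theorem of Amini et al. holds under (2), and remembering one previous residual raises the complexity from $O(\log(1/\epsilon))$ to order $\epsilon^{-2}$. In our examples the Jacobian is singular at the zeros, but it is nonsingular at every iterate, and every step is a full Newton step. The global lower bounds therefore apply to other nonmonotone methods as well (Remark 3).

Section 2 recalls the algorithm. Section 3 proves the upper bounds, Sect. 4 constructs the matching examples, and Sect. 5 discusses their scope.

## 2 Motivation and algorithmic structure

Fix $0<\mu_1<\mu_2<1$, $0<\eta_1<1\le\eta_2$, $0<\sigma_1<\sigma_2<1$, $0<\gamma<\frac12$ and an integer $N\ge0$. Write

$$a_k=\|F_k\|,\qquad \rho_k=\max_{0\le j\le\min\{k,N\}}a_{k-j},\qquad \underline a_k=\min_{j\le k}a_j,$$

$$\mathrm{pred}_k=\tfrac12a_k^2-\tfrac12\|F_k+J_kd_k\|^2,\qquad r_k=\frac{f(x_k)-f(x_k+d_k)}{\mathrm{pred}_k}.$$

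**Algorithm LSTR.** Choose $x_0$ and put $\Delta_0=a_0$. For $k=0,1,\dots$:

1. Compute $d_k$ from (1).
2. If $r_k\ge\mu_1$, call the iteration *successful* and put $\alpha_k=1$. Otherwise start from $\alpha_k=1$ and multiply it by factors in $[\sigma_1,\sigma_2]$ until
$$f(x_k+\alpha_kd_k)\le\tfrac12\rho_k^2+\gamma\alpha_kg_k^Td_k. \tag{3}$$
3. Put $x_{k+1}=x_k+\alpha_kd_k$ and
$$\Delta_{k+1}=\begin{cases}\eta_1\alpha_k\Delta_k&\text{if }r_k<\mu_1,\\ \rho_{k+1}&\text{if }\mu_1\le r_k<\mu_2,\\ \eta_2\rho_{k+1}&\text{if }r_k\ge\mu_2.\end{cases} \tag{4}$$

We omit the stopping test and let $K(\epsilon)$ be the first $k$ with $a_k<\epsilon$. A run that reaches an exact zero ends there, and our estimates hold up to that point. We therefore assume $a_k>0$ for all $k$. The experiments of Amini et al. use $\eta_1\alpha_k\|d_k\|$ in the first line of (4). All our results except Theorem 5 also cover that variant.

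The idea behind the examples is as follows. Near a curve of zeros, the linear model hardly penalizes motion along the tangent, so its minimizer may be far away. If the previous residual was large, (4) admits this long step and (3) accepts it. The residual becomes large again, and the reference value need only fall by a multiple of the square of the *small* residual. The next step returns close to the curve, and the process repeats.

## 3 Convergence theory

We use the following assumptions.

**(H1)** The level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ lies in a compact convex set $\Omega$.

**(H2)** $\|J(x)\|\le M_1$ on $\Omega$.

**(H3)** Inequality (2) holds on $\Omega$ with $M_0>0$.

**(H4)** $J$ is Lipschitz continuous on $\Omega$ with constant $L>0$.

The first three are those of Amini et al. The fourth is the sufficient condition they give for their local Taylor estimate.

**Remark 1** Until Theorem 2, the step need not be exact. It suffices that $\|d_k\|\le\Delta_k$ and, for a fixed $\beta>0$,

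$$\mathrm{pred}_k\ge\beta\|g_k\|\min\{\Delta_k,\|g_k\|/\|J_k^TJ_k\|\}.$$

Exact steps satisfy this with $\beta=\frac12$. The letters $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $M_0,M_1,L,a_0,\beta$ and the parameters other than $N$.

Put

$$P_k=-g_k^Td_k=\mathrm{pred}_k+\tfrac12\|J_kd_k\|^2,\qquad \ell_k=\alpha_k\|d_k\|.$$

At an iterate in $\mathcal L$, (H2) and (H3) give

$$P_k\ge\mathrm{pred}_k\ge c\,a_k\min\{\Delta_k,a_k\}>0. \tag{5}$$

Hence the backtracking terminates and $a_{k+1}\le\rho_k$. By induction, $\rho_k$ is nonincreasing and all iterates lie in $\mathcal L$. By (4),

$$\Delta_{k+1}\le\max\{\eta_1\Delta_k,\eta_2\rho_{k+1}\}. \tag{6}$$

Thus $\Gamma_k=\max\{\Delta_k,\eta_2\rho_k\}$ is nonincreasing, and $\Delta_k\le\eta_2a_0$.

**Lemma 1** *Suppose that (H1)–(H4) hold, and let*

$$\psi_k(t)=\|F_k+tJ_kd_k\|+\tfrac L2t^2\|d_k\|^2.$$

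*If $0<t\le1$ and $\psi_k(t)<a_0$, then $\|F(x_k+td_k)\|\le\psi_k(t)$.*

*Proof* Since $\psi_k$ is convex and $\psi_k(0)\le a_0$, we have $\psi_k<a_0$ on $(0,t]$. Let $\tau\le t$ be maximal with $[x_k,x_k+\tau d_k]\subset\mathcal L$. It is positive because $d_k$ is a descent direction. By (H4), $\|F(x_k+\tau d_k)\|\le\psi_k(\tau)<a_0$. Continuity then forces $\tau=t$. □

**Lemma 2** *Suppose that (H1)–(H4) hold. Then $\mathrm{pred}_k\ge ca_k^2$ for all $k$. At every unsuccessful iteration,*

$$\alpha_k\ge c\min\{1,\rho_k/\|d_k\|^2\},\qquad a_k\le C\|d_k\|\ell_k. \tag{7}$$

*Proof* Let $k$ be unsuccessful and put $E=\frac L2\|d_k\|^2$. We have

$$\psi_k(1)^2\le a_k^2-2\,\mathrm{pred}_k+2a_kE+E^2.$$

If $2a_kE+E^2\le2(1-\mu_1)\mathrm{pred}_k$, Lemma 1 would make the iteration successful. By (5), therefore,

$$2a_kE+E^2>c\,a_k\min\{\Delta_k,a_k\}. \tag{8}$$

If $\Delta_k\le a_k$, the left side is at most $Ca_k\Delta_k^2$, so $\Delta_k\ge c\ge ca_k/a_0$. In all cases, then, $\min\{\Delta_k,a_k\}\ge ca_k$. Now (5) and (8) give

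$$P_k\ge ca_k^2,\qquad\|d_k\|^2\ge ca_k. \tag{9}$$

Let $0<t\le\frac12$. Since $\|J_kd_k\|^2\le2P_k$, we have $\|F_k+tJ_kd_k\|^2\le a_k^2-tP_k$. Moreover, by (9),

$$\sqrt{\rho_k^2-2\gamma tP_k}-\sqrt{a_k^2-tP_k}\ge\frac{\rho_k^2-a_k^2+(1-2\gamma)tP_k}{2\rho_k}\ge ct\rho_k.$$

If also $\frac L2t\|d_k\|^2\le c\rho_k$, it follows that $\psi_k(t)^2\le\rho_k^2-2\gamma tP_k$. By Lemma 1, every such $t$ satisfies (3). Each backtracking factor is at least $\sigma_1$, which proves the first part of (7). Together with (9) it gives

$$\ell_k\ge c\min\{\|d_k\|,a_k/\|d_k\|\}\ge ca_k/\|d_k\|,$$

which is the second part.

Since $\|d_k\|\le\eta_2a_0$, an unsuccessful iteration therefore satisfies

$$a_{k+1}\le a_k+M_1\ell_k\le C\ell_k\le C\Delta_{k+1}.$$

At the start and after a successful iteration, the radius is at least the residual. Hence $\Delta_k\ge ca_k$ for all $k$, and (5) completes the proof. □

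The manifold property in the next lemma is known for $C^2$ functions satisfying the Polyak–Łojasiewicz inequality (Rebjock and Boumal 2023a). Here it has a short direct proof.

**Lemma 3** *Suppose that (H1) and (H3) hold. Near each zero $x_*$, the zeros of $F$ form a $C^1$ manifold of dimension $\dim\ker J(x_*)$. If $n\le2$, every zero is nonsingular.*

*Proof* The point $x_*$ is interior to $\mathcal L$. Let $\Pi$ be the orthogonal projector onto the range of $J(x_*)$. Near $x_*$, the equation $\Pi F(x)=0$ defines a manifold of the stated dimension. On this manifold $J(x_*)^TF(x)=0$, so

$$M_0\|F(x)\|\le\|J(x)-J(x_*)\|\,\|F(x)\|.$$

Thus $F$ vanishes on it near $x_*$, which proves the first claim.

Each component of the zero set is therefore a compact manifold without boundary. None has dimension $n$, since it would be open, closed and bounded in $\mathbf R^n$. If $n=2$, a component of dimension one is a Jordan curve. Its interior lies in the convex set $\Omega$, and $f$ attains a positive maximum there. This contradicts (H3). □

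**Theorem 1** *Suppose that (H1)–(H4) hold and that the steps satisfy Remark 1.*

*(a) We have $\sum_{k\ge0}\underline a_k^2\le C(N+1)$. In particular, $K(\epsilon)\le C(N+1)\epsilon^{-2}$ and $\underline a_k=o(k^{-1/2})$.*

*(b) The residuals $a_k$ tend to zero R-linearly in each of these cases: $N=0$; $\sup_k\|d_k\|/a_k<\infty$; every zero is nonsingular; $n\le2$.*

*Proof* Call $k$ *stale* if $\eta_1\Delta_k>\eta_2\rho_k$. For such $k$, (6) gives $\Gamma_{k+1}\le\eta_1\Gamma_k$. If $k$ is not stale, then $\|d_k\|^2\le C\rho_k$, so $\alpha_k\ge c$ by Lemma 2. That lemma and the applicable acceptance test then give

$$a_{k+1}^2\le\rho_k^2-ca_k^2. \tag{10}$$

(a) Put $k_i=i(N+1)$ and consider the block $k_i\le k<k_{i+1}$. If it has no stale index, (10) gives $\rho_{k_{i+1}}^2\le\rho_{k_i}^2-c\,\underline a_{k_{i+1}}^2$. If it has one, $\Gamma_k^2$ falls by at least $(1-\eta_1^2)\underline a_{k_{i+1}}^2$ within the block. Summing the decreases of $\rho_k^2+\Gamma_k^2$ gives $\sum_i\underline a_{k_i}^2\le C$. All three claims follow because $\underline a_k$ is nonincreasing.

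(b) If $N=0$, then $a_k=\rho_k$. The product $a_k\Gamma_k$, which is at least $a_k^2$, then falls by a fixed factor at every iteration.

If $\|d_k\|\le\kappa a_k$ for all $k$, then (10) holds for all $k$, with $c$ depending on $\kappa$. Also $a_{k+1}\le(1+M_1\kappa)a_k$. Together these give $a_{k+1}\le\vartheta\rho_k$ with a fixed $\vartheta<1$, so $\rho_{k+N+1}\le\vartheta\rho_k$.

If every zero is nonsingular, compactness gives $\tau>0$ such that $\|J_k^{-1}\|\le1/\tau$ whenever $a_k\le\tau$. For these $k$, the inequality $\|J_kd_k\|\le2a_k$ yields $\|d_k\|\le2a_k/\tau$. For the others, $\|d_k\|\le\eta_2a_0a_k/\tau$. The preceding case applies. Finally, Lemma 3 covers $n\le2$. □

We turn to the local rate. The condition $M_0\ge1$ below can always be arranged by multiplying $F$ by a constant.

**Theorem 2** *Suppose that (H1)–(H4) hold with $M_0\ge1$, that (1) is solved exactly, and that $a_k\to0$. Then $x_k$ converges to a zero $x_*$, and*

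$$\|x_k-x_*\|=O(\eta_1^k),\qquad a_k=O(\eta_1^{2k}).$$

*Proof* We first recall the standard error bound. For $0<M<M_0$, let $y$ minimize $\|F(y)\|+M\|y-x_k\|$. Then $y\in\mathcal L$. If $F(y)\ne0$, the gradient of $\|F\|$ at $y$ has norm at most $M$, contrary to (H3). So $y$ is a zero within distance $a_k/M$ of $x_k$. Letting $M\uparrow M_0$, we see that a nearest zero $y_k$ satisfies $\|y_k-x_k\|\le a_k$.

By (6), $\Delta_k\to0$. For large $k$, Lemma 1 therefore applies to every $t\in(0,1]$. At an unsuccessful iteration, (7) then gives

$$a_{k+1}\le a_k+\tfrac L2\ell_k^2\le C\Delta_k\ell_k.$$

The right side is at most $C\Delta_k^2$. For large $k$ it is also at most $\eta_1\ell_k\le\Delta_{k+1}$. Hence $a_k\le\Delta_k$ for all large $k$, and $y_k-x_k$ is feasible in (1). It follows that

$$\|F_k+J_kd_k\|\le\|F_k+J_k(y_k-x_k)\|\le\tfrac L2\Delta_k^2.$$

So a successful iteration has $a_{k+1}\le L\Delta_k^2$. For all large $k$ we have shown

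$$a_{k+1}\le C\Delta_k^2,\qquad \Delta_{k+1}\le\max\Big\{\eta_1\Delta_k,\ C\eta_2\max_{0\le j\le N}\Delta_{k-j}^2\Big\}. \tag{11}$$

Choose $D>0$ with $C\eta_2D\le\eta_1^{2N+1}$. Choose a large $k_0$ such that $\Delta_k\le D$ for $k\ge k_0-N$. Induction in (11) gives $\Delta_k\le D\eta_1^{k-k_0}$ for $k\ge k_0-N$. Summing the step lengths proves the first estimate, and (11) gives the second. □

**Remark 2** Let $N=0$ and $M_0\ge1$, and let $L\eta_2^2a_0$ be small. The same comparison with $y_k$ shows inductively that every iteration is successful and $a_{k+1}\le L\eta_2^2a_k^2$. This is the quadratic behaviour known for a radius proportional to the current residual (Fan and Pan 2010).

## 4 Worst-case examples

From now on (1) is solved exactly. We work in $\mathbf R^3=\mathbf C\times\mathbf R$ and write $x=(z,w)$. A dot denotes the real inner product on $\mathbf C$. For smooth real functions $u(z),v(z)$ and $\lambda\ge6$, let

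$$F(z,w)=\frac\lambda{\sqrt2}\,\big(u,\ uv,\ w-u\big),\qquad \Omega=\{|z|\le2,\ |w|\le\tfrac14\}. \tag{12}$$

The examples extend to $n>3$ by appending $\lambda$ times each new coordinate to $F$.

Call $u$ *admissible* if $u\ge\frac12$ for $|z|\ge2$, and $\|\nabla u\|\ge\frac12$ wherever $|u|\le\frac13$. Fix a smooth radial function $\bar u$ that equals $|z|-1$ for $|z|\ge\frac12$ and is at most $-\frac12$ elsewhere. It is admissible. The third component of (12) moves the stationary points caused by critical points of $u$ out of $\Omega$.

**Lemma 4** *Let $u$ be admissible. There is $\delta_u>0$ such that, if the $C^2$ norm of $v$ on $|z|\le2$ is at most $\delta_u$ and $a_0\le\lambda/8$, then (H1)–(H4) hold with $M_0=\lambda/6$. The constants $M_1$ and $L$ depend only on $u$ and $\lambda$.*

*Proof* Put $y=w-u$. On $\mathcal L$ we have $u^2+y^2\le\frac1{32}$, so $|z|<2$ and $|w|\le\frac14$. This proves (H1), and (H2) and (H4) are immediate.

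For $G=(u,uv,y)$ we have

$$G'^TG=\big((u-y)\nabla u+uv\nabla(uv),\ y\big).$$

On $\Omega$,

$$(u-y)^2\|\nabla u\|^2+y^2\ge(u^2+y^2)/17.$$

If $|u|\le\frac13$, this follows from $u^2+y^2\le2(u-y)^2+3y^2$. If $|u|>\frac13$, it follows from $|y|\ge|u|/4$. The term $uv\nabla(uv)$ is $O(\delta_u^2|u|)$, and $\|G\|^2\le(1+\delta_u^2)(u^2+y^2)$. Since $\sqrt{34}<6$, (H3) holds for small $\delta_u$. □

The Jacobian of (12) is nonsingular exactly when $u\ne0$ and $\nabla u,\nabla v$ are independent. The Newton step is then $(\zeta,-w)$, where

$$\nabla u\cdot\zeta=-u,\qquad\nabla v\cdot\zeta=0. \tag{13}$$

If this step fits in the trust region, it is the unique solution of (1). Writing $a_{k+1}$ for the residual at its endpoint, we have $r_k=1-a_{k+1}^2/a_k^2$, and (3) with $\alpha_k=1$ reads

$$a_{k+1}^2\le\rho_k^2-2\gamma a_k^2. \tag{14}$$

The next lemma shows that Newton's method on (12) can have an almost arbitrary residual history. Prescribing the iterates and then fitting a function to them is a familiar device; see Cartis et al. (2010) and Mascarenhas (2014).

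**Lemma 5** *Let $e_0,e_1,\dots\in(0,\frac18]$ be distinct, and suppose that none is a cluster point of the sequence. For $u=\bar u$ there is $v\in C^\infty$, arbitrarily small in $C^2$, such that Newton's method from $(1+e_0,0)$ has nonsingular Jacobians and*

$$a_k=\lambda e_k,\qquad\|d_k\|^2=e_k^2+2e_{k+1}+e_{k+1}^2. \tag{15}$$

*Proof* Put $z_0=1+e_0$ and $z_{k+1}=z_k+\zeta_k$, where

$$\zeta_k=\frac{z_k}{|z_k|}\Big(-e_k+i\sqrt{2e_{k+1}+e_{k+1}^2}\Big).$$

By induction, $|z_k|=1+e_k$ and $\nabla\bar u(z_k)\cdot\zeta_k=-e_k$. Each $z_k$ is isolated from the others. Hence there are smooth cutoff functions $\chi_k$ with disjoint compact supports such that $\chi_k=1$ near $z_k$. Define

$$v(z)=\sum_k\delta_k\chi_k(z)\,(i\zeta_k)\cdot(z-z_k),$$

where $\delta_k>0$ is so small that the $k$th term has $C^{k+2}$ norm at most $2^{-k-1}\delta$. Then $v$ is smooth and has $C^2$ norm at most $\delta$. Moreover, $v(z_k)=0$ and $\nabla v(z_k)=\delta_ki\zeta_k$. This vector is orthogonal to $\zeta_k$ while $\nabla\bar u(z_k)$ is not, so the two gradients are independent. The claim follows from (13). □

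**Lemma 6** *Let $N\ge1$. Suppose that a Newton sequence with nonsingular Jacobians satisfies, for every even $k$,*

$$a_{k+1}^2\le(1-\mu_1)a_k^2,\qquad a_{k+1}^2<a_{k+2}^2\le\rho_{k+1}^2-a_{k+1}^2, \tag{16}$$

$$\|d_{k+1}\|\le a_k,\qquad\|d_{k+2}\|\le\eta_1\|d_{k+1}\|, \tag{17}$$

*and that $\|d_0\|\le a_0$. Then LSTR generates this sequence.*

*Proof* The step $d_0$ is feasible. Suppose that $k$ is even and $d_k$ is feasible. Iteration $k$ is successful by (16). Since $N\ge1$, we get $\Delta_{k+1}\ge\rho_{k+1}\ge a_k$, so $d_{k+1}$ is feasible. Iteration $k+1$ is unsuccessful, but (14) and (16) give $\alpha_{k+1}=1$. Thus $\Delta_{k+2}\ge\eta_1\|d_{k+1}\|$, and $d_{k+2}$ is feasible. □

We can now prove a converse to Theorem 1(a).

**Theorem 3** *There are positive constants $c_*,M_0,M_1,L,a_0$, depending only on $\eta_1$ and $\mu_1$, with the following property. Let $N\ge1$ and let*

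$$c_*\ge\epsilon_0\ge\epsilon_1\ge\dots>0,\qquad\sum_k\epsilon_k^2\le c_*^2N.$$

*Then there are a $C^\infty$ system on $\mathbf R^3$ and a starting point, satisfying (H1)–(H4) with these constants, for which LSTR has $a_k\ge\epsilon_k$ for all $k$ and $a_k\ge1$ for all even $k$.*

*In particular, for each $\epsilon\in(0,c_*/2]$ there is such a problem with*

$$K(\epsilon)\ge\tfrac12c_*^2N\epsilon^{-2}.$$

*Proof* Put

$$\xi=\eta_1^2/16,\qquad\lambda=1/\xi,\qquad c_*=\tfrac12\xi^2\sqrt{1-\mu_1},\qquad\nu=\lceil N/2\rceil.$$

Define $e_0=2\xi$ and

$$e_{2j+1}=(1+2^{-j})\epsilon_{2j+1}\quad(j\ge0),\qquad e_{2j}^2=\xi^2+\frac1\nu\sum_{i\ge j}e_{2i+1}^2\quad(j\ge1).$$

The odd terms decrease strictly to $0$ and are at most $2c_*$. The even terms decrease strictly to $\xi$, and $e_{2j}^2\le\xi^2+8c_*^2\le2\xi^2$ for $j\ge1$. Lemmas 4 and 5 give a system whose constants do not depend on $N$ or on $(\epsilon_k)$. We check the hypotheses of Lemma 6.

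By (15), the even steps have squared length at most $7\xi^2$. The odd steps have squared length between $2\xi$ and $1$. Since $7\xi^2\le2\xi\eta_1^2$ and $a_{2j}\ge1$, both (17) and $\|d_0\|\le a_0$ hold. The first two inequalities in (16) follow from the choice of $c_*$.

For the last inequality in (16), let $k=2j$. If $j<\nu$, the window defining $\rho_{2j+1}$ contains the index $0$, and

$$e_0^2-e_{2j+2}^2\ge2\xi^2\ge e_{2j+1}^2.$$

If $j\ge\nu$, the window contains the index $2(j+1-\nu)$, and

$$e_{2(j+1-\nu)}^2-e_{2j+2}^2=\frac1\nu\sum_{i=j+1-\nu}^{j}e_{2i+1}^2\ge e_{2j+1}^2.$$

So LSTR follows the Newton sequence, and $a_k=\lambda e_k\ge\epsilon_k$.

For the last claim, put $R=\lfloor c_*^2N/(2\epsilon^2)\rfloor\ge2$. Take $\epsilon_k=\epsilon$ for $k\le R$ and $\epsilon_k=2^{R-k}\epsilon$ for $k>R$. Then $\sum_k\epsilon_k^2=(R+\frac43)\epsilon^2\le c_*^2N$, and $K(\epsilon)\ge R+1$. □

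The systems of Theorem 3 are fitted to a single orbit. We next show that neither cutoff functions nor an exceptional starting point are needed.

**Theorem 4** *For every integer $p\ge1$ there are a polynomial map $F:\mathbf R^3\to\mathbf R^3$ and a nonempty open set $U$, depending only on $p,\eta_1,\mu_1$, with the following properties. Assumptions (H1)–(H4) hold for every $x_0\in U$. For every $x_0\in U$ and $N\ge1$, LSTR takes only full Newton steps, and both*

$$\lim_{j\to\infty}a_{2j}\qquad\text{and}\qquad\lim_{j\to\infty}j^{p/(2p-1)}a_{2j+1}$$

*are finite and positive. Hence $K(\epsilon)=\Theta(\epsilon^{-2+1/p})$ as $\epsilon\to0$, whereas $K(\epsilon)=O(\log(1/\epsilon))$ for $N=0$.*

*Proof* **Step 1: the intended map.** Choose an integer $m\ge16$ such that $\theta=2\pi/m$ satisfies $\tan(\theta/2)<\eta_1$. Put

$$\omega=e^{i\theta},\qquad B(s)=\frac{\omega}{\cos(\theta+s)},\qquad b=B(0)=1+i\tan\theta,$$

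$$\xi=|b|-1=\tan\theta\tan(\theta/2)<\tfrac18,\qquad A=\frac1{\xi\sin\theta}.$$

For $z$ near $b$, the equation $|z|=|B(s)|$ defines a smooth function $s=s(z)$ with $s(b)=0$. Define a smooth map $T$ near the points $1$ and $b$ by

$$T(re^{-is})=B(s)\quad\text{near }1,$$

$$T(z)=\omega(1+s^p)\,e^{-i(s-As^{2p})},\quad s=s(z),\quad\text{near }b.$$

The field $\zeta(z)=T(z)-z$ has $\zeta(1)=i\tan\theta$ and $\zeta(b)=-\xi\omega$.

**Step 2: smooth data.** Near $1$ and $b$ we construct functions $u,h$ with independent gradients such that

$$\nabla u\cdot\zeta=-u,\qquad\nabla h\cdot\zeta=h. \tag{18}$$

By the method of characteristics, each equation has a smooth local solution with prescribed smooth values on a line transversal to $\zeta$.

Near $1$, the function $u=\bar u$ already solves the first equation, because $e^{-is}\cdot B(s)=1$. Prescribe $h=1$ on the real axis. Then $\nabla u(1)=1$ and $\nabla h(1)=i\cot\theta$ are independent.

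Near $b$, prescribe $u(b+it\omega)=\xi$ and $h(b+it\omega)=1+t$. Then $\nabla u(b)=\omega$ and $\nabla h(b)\cdot i\omega=1$, so the gradients are again independent.

The functions $u$ and $\bar u$ agree to first order at $b$. Cutting off their difference in a disc of radius $\tau$ about $b$ therefore changes $\bar u$ by $O(\tau)$ in $C^1$. Make this change, and its rotated copies at the points $\omega^jb$. For small $\tau$ we obtain a smooth function $u$ on $\mathbf C$ that is invariant under $z\mapsto\omega z$ and lies within $\frac1{20}$ of $\bar u$ in $C^1$. Extend $h$ by the same invariance to neighbourhoods of the $2m$ points $\omega^j,\omega^jb$.

**Step 3: polynomial data.** Approximate $u$ by a polynomial in $C^{2p+1}$ on $|z|\le3$, and add a small Hermite correction. This gives a polynomial $Q$ within $\frac1{40}$ of $u$ in $C^1$ on that disc, with the same Taylor polynomials of degree $2p+1$ at the $2m$ points. Add to $Q$ the nonnegative polynomial

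$$\big[(|z|^2-1)(|z|^2-|b|^2)\big]^{2p+2}\,(|z|^2/8)^R.$$

This preserves the Taylor data. For a large integer $R$, the sum is within $\frac1{10}$ of $\bar u$ in $C^1$ on $|z|\le2$, and is at least $\frac12$ on $|z|\ge2$. Averaging over the $m$ rotations preserves all these properties. The result is an invariant admissible polynomial $\hat u$.

Hermite interpolation and averaging likewise give an invariant polynomial $\hat h$ with the Taylor data of $h$ up to degree $2p+1$.

In (12), use $\hat u$ and $v=\delta\hat u\hat h$, with $\lambda\ge6$ and $\lambda\xi>\tan\theta$. Choose $\delta>0$ small enough for Lemma 4. Put

$$\Phi(z)=\lambda^{-2}\|F(z,0)\|^2=\hat u^2(1+v^2/2).$$

After reducing $\delta$ if necessary,

$$A\,(\Phi\circ B)'(0)=\frac2{\cos^2\theta}+O(\delta^2)\ge2. \tag{19}$$

Where $\hat u\ne0$, the Newton equations (13) are exactly (18) with $\hat u,\hat h$ in place of $u,h$. Near $1$ and $b$ these equations define a smooth map $\hat T(z)=z+\hat\zeta(z)$, and $J$ is nonsingular there whenever $\hat u\ne0$. The matching Taylor data give

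$$\hat T(z)=T(z)+O(|z-z_*|^{2p+1}),\qquad z_*\in\{1,b\}. \tag{20}$$

The Newton map commutes with rotation by $\omega$, and $F$ is invariant under this rotation.

**Step 4: the orbits.** For small $s_0>0$, define the nonempty open set

$$V=\{z\text{ near }b:\ 0<s(z)<s_0,\ \ |z-B(s(z))|<s(z)^{2p+1/2}\}.$$

Let $z\in V$ and $s=s(z)$. Put $z'=\omega^{-1}\hat T(z)$ and $z''=\hat T(z')$. Up to rotation, these are the next two Newton iterates. Since $|z-b|=O(s)$ and $|z'-1|=O(s)$, (20) gives

$$z'=(1+s^p)e^{-i(s-As^{2p})}+O(s^{2p+1}),\qquad z''=B(s-As^{2p})+O(s^{2p+1}).$$

Consequently,

$$\hat u(z')=s^p+O(s^{2p+1})>0,\qquad s(z'')=s-As^{2p}+O(s^{2p+1}), \tag{21}$$

and $z''\in V$ when $s_0$ is small. By (19), uniformly for $z\in V$ as $s\to0$,

$$\Phi(z)-\Phi(z'')\ge(2-o(1))s^{2p},\qquad\Phi(z')=(1+o(1))s^{2p}.$$

Also $\Phi(z)\ge\xi^2-o(1)$. These estimates prove (16) for small $s_0$, because $\rho_{k+1}\ge a_k$.

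Take $U=V\times(-s_0,0)$. A negative $w_0$ increases $a_0$ and does not affect $x_1$, so (16) remains valid. As $s_0\to0$, the even step lengths tend uniformly to $\xi$ and the odd ones to $\tan\theta$. Since $\xi<\eta_1\tan\theta$ and $\tan\theta<\lambda\xi$, the other hypotheses of Lemma 6 hold. For small $\delta$ and $s_0$ we also have $a_0<\lambda/8$, so Lemma 4 applies.

Let $t_j$ be the value of $s$ at the $j$th even iterate, after rotating it back to $V$. By (21), $t_j\downarrow0$ and

$$t_{j+1}^{1-2p}-t_j^{1-2p}\to(2p-1)A.$$

Hence $t_j\sim((2p-1)Aj)^{-1/(2p-1)}$. Finally, $a_{2j}\to\lambda\sqrt{\Phi(b)}>0$ and $a_{2j+1}\sim\lambda t_j^p$. The statement for $N=0$ follows from Theorem 1(b). □

**Remark 3** In Theorems 3 and 4, the number $\mu_1<1$ is arbitrary, all steps have length at most $1$, and $\rho_k^2-a_{k+1}^2\ge\mu_1a_k^2$ for every $k$. Newton's method with the line search (3) therefore generates the same sequences if $\mu_1\ge2\gamma$. So does any trust-region method that solves (1) exactly, starts with radius at least $1$, and accepts the step without reducing the radius whenever

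$$\frac{\frac12\rho_k^2-f(x_k+d_k)}{\mathrm{pred}_k}\ge\mu_1.$$

This is the nonmonotone ratio of Deng et al. (1993). Both lower bounds hold for these methods.

Our last example shows that Theorem 2 is sharp. Its residuals decrease monotonically, so the loss comes from the memory in the radius. Its parameter condition holds for the values $\gamma=10^{-4}$, $\mu_1=0.1$, $\eta_1=0.25$ of Amini et al.

**Theorem 5** *Suppose that $2\gamma<\mu_1<1-\eta_1^4$ and that the radius is updated by (4). For every $N\ge1$ and $M_0\ge1$ there are a $C^\infty$ system on $\mathbf R^3$ and a starting point, satisfying (H1)–(H4), such that $a_k\downarrow0$, $x_k\to x_*$, and*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}=\eta_1,\qquad\limsup_{k\to\infty}a_k^{1/k}=\eta_1^2.$$

*Proof* Put $\lambda=6M_0$ and $q=\sqrt{1-2\gamma}$, so that $\eta_1^2<q<1$. We construct a strictly decreasing sequence $e_k\to0$ for Lemma 5. As long as LSTR takes full Newton steps, $\Delta_k$ is determined by $e_0,\dots,e_k$. We may therefore choose the sequence in stages.

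Take any $e_0\in(0,\frac18]$. Then $\Delta_0\ge2e_0$. Suppose that $e_0,\dots,e_k$ have been chosen and $\Delta_k\ge2e_k$. For a large integer $R$, put

$$e_{k+1+j}=\tfrac13e_k^2\,\eta_1^{2j}\,(\eta_1^2/q)^{R-j},\qquad0\le j\le R.$$

By (15), $\|d_k\|^2\le e_k^2+3e_{k+1}\le2e_k^2$, so $d_k$ is feasible. Iteration $k$ is successful when $R$ is large. Since $N\ge1$, it follows that $\Delta_{k+1}\ge a_k\ge e_k$.

Suppose that $0\le j<R$ and $\Delta_{k+1+j}\ge\eta_1^je_k$. Then

$$\|d_{k+1+j}\|^2\le3e_{k+1+j}\le\eta_1^{2j}e_k^2,$$

so this step is feasible. It multiplies the residual by $q$. Its ratio is therefore $2\gamma<\mu_1$, and (14) holds. Hence the full step is taken and the radius is multiplied by $\eta_1$. At the index $k'=k+1+R$ we obtain

$$e_{k'}=\tfrac13e_k^2\eta_1^{2R},\qquad\Delta_{k'}\ge\eta_1^Re_k\ge2e_{k'},$$

and the next stage can begin.

For fixed $k$, we have $e_{k'}^{1/k'}\to\eta_1^2$ as $R\to\infty$. Choose the successive values of $R$ so large that this limit holds along the ends of the stages. Lemmas 4 and 5 supply the system, and $\limsup a_k^{1/k}\ge\eta_1^2$. Theorem 2 gives $x_k\to x_*$ and both upper bounds. Finally, (15) gives $\|x_{k'}-x_{k'-1}\|\ge\sqrt{e_{k'}}$, so $\limsup\|x_k-x_*\|^{1/k}\ge\eta_1$. □

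## 5 Concluding remarks

Under (H1)–(H4) and with exact steps, LSTR is guaranteed to drive the residual to zero exactly when $N=0$ or $n\le2$. In the remaining cases it still meets every positive stopping tolerance, but its worst-case cost is $\Theta(N\epsilon^{-2})$. With the published parameters and the update (4), even a convergent run need not be R-superlinear.

The missing ingredient in the global analysis of Amini et al. is the bound $\|d_k\|\le\kappa\|g_k\|$. It is assumed in their Lemmas 5 and 6 but not in their Theorem 1. Our Theorem 1(b) shows that this bound, or nonsingularity at the zeros, restores global convergence with a linear rate. Our examples show that (2) cannot replace it.

The lower bounds do not cover the truncated conjugate gradient solver used in their experiments. Truncation can suppress long steps near nonisolated solutions (Rebjock and Boumal 2023b), so it may matter for the convergence of a nonmonotone method as well as for its cost.

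## References

Amini K, Shiker MAK, Kimiaei M (2016) A line search trust-region algorithm with nonmonotone adaptive radius for a system of nonlinear equations. 4OR. doi:10.1007/s10288-016-0305-3

Cartis C, Gould NIM, Toint PhL (2010) On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J Optim 20:2833–2852

Cartis C, Sampaio PhR, Toint PhL (2015) Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. Optimization 64:1349–1361

Dai YH (2002) On the nonmonotone line search. J Optim Theory Appl 112:315–330

Deng NY, Xiao Y, Zhou FJ (1993) Nonmonotonic trust region algorithm. J Optim Theory Appl 76:259–285

Fan JY, Pan JY (2010) A modified trust region algorithm for nonlinear equations with new updating rule of trust region radius. Int J Comput Math 87:3186–3195

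Grippo L, Lampariello F, Lucidi S (1986) A nonmonotone line search technique for Newton's method. SIAM J Numer Anal 23:707–716

Mascarenhas WF (2014) The divergence of the BFGS and Gauss Newton methods. Math Program 147:253–276

Polyak BT (1963) Gradient methods for the minimisation of functionals. USSR Comput Math Math Phys 3:864–878

Qian Y, Pan S (2023) Convergence of a class of nonmonotone descent methods for Kurdyka–Łojasiewicz optimization problems. SIAM J Optim 33:638–651

Rebjock Q, Boumal N (2023a) Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096

Rebjock Q, Boumal N (2023b) Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. arXiv:2311.07404

Zhang J, Wang Y (2003) A new trust region method for nonlinear equations. Math Methods Oper Res 58:283–298
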